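# The rigidity transition of the coherent Ising machine with Sherrington–Kirkpatrick couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent Ising machine searches for low-energy Ising states by relaxing soft spins in a quartic potential while a gain $a$ is raised. For Sherrington–Kirkpatrick couplings, replica calculations predict that the Hessian at the global minimum acquires a spectral gap at a critical gain. We prove that this rigidity transition exists. For every $a>-2$ we determine the limiting amplitude distribution and Hessian spectrum of near-ground states, together with a susceptibility $t(a)$. Whenever $a+t(a)>0$, the smallest Hessian eigenvalue at the global minimum converges to a positive limit, which we identify, and the smallest squared amplitude converges to $a+t(a)$. This covers all gains above the largest root $a_g\in(-1,0)$ of $a+t(a)=0$, and the gap closes at $a_g$. In the rigid phase the Parisi order parameter has infinitely many levels accumulating at the self-overlap, a property that forces a gapless Hessian in spherical spin glasses. We also prove that the spectrum is gapless for gains just above $-2$. Gaplessness on all of $(-2,a_g)$ remains open.

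## I. INTRODUCTION

### A. Rigidity in the coherent Ising machine

Analog optimizers replace binary variables by continuous amplitudes and let a physical system descend a slowly changing energy landscape. Their behavior depends on the curvature of that landscape at its deepest points. A minimum with soft modes rearranges under small perturbations, while a minimum with a gapped Hessian resists them.

Yamamura, Mabuchi and Ganguli [1] studied this curvature for the coherent Ising machine (CIM) with Sherrington–Kirkpatrick (SK) couplings. Their replica calculation and simulations indicate that global minima have soft modes for gains $-2<a<a_g\approx-0.45$ and are rigid for $a>a_g$. They locate $a_g$ by the condition $a+t=0$, where $t$ is the local susceptibility. The prediction is central to their account of the machine, because they identify $a_g$ as the gain at which annealing should stop. The same mechanism underlies a later analysis of planted problems [2].

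Elementary arguments do not reach this transition. Stability under single spin flips gives $x_i^2\ge a-o(1)$, which yields a gap only for $a>1$. The predicted transition occurs at negative gain, where an isolated oscillator has a single well, so the rigidity is collective.

Here we prove that the global minimum is rigid whenever $a+t>0$, compute its gap, and show that the gap closes at the largest root of $a+t=0$. We make no assumption on the form of replica symmetry breaking.

Section II states the results. Section III describes global minima through the Parisi formula. Section IV proves the key inequality, Section V derives the bulk spectrum, and Section VI controls the smallest eigenvalue. Section VII assembles the phase diagram, and Section VIII lists open questions. Two appendices adapt the standard variational theory to unbounded spins.

### B. Context in spin-glass theory

Full replica symmetry breaking is usually associated with soft modes. Fyodorov and Le Doussal [3] derived this association with replicas for isotropic random landscapes; see Xu and Zeng [4] for rigorous results. Sellke [5] proved that a spherical spin glass has a gapless ground-state Hessian whenever the levels of its zero-temperature order parameter accumulate at the self-overlap. In these models the bulk spectrum is a shifted semicircle. In the CIM it depends on the entire distribution of amplitudes, and we show that the analogous implication is false.

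The closest physical work concerns anharmonic oscillators with random stiffnesses [6,7]. Assuming a linear pseudogap in the cavity fields, Folena and Urbani [7] argued that double wells supply a finite share of the marginal stability condition, so that the harmonic share is less than one. Proposition 7 proves this strict inequality for the CIM, by an argument that needs no pseudogap.

We rely on Guerra's interpolation [8] and Panchenko's Parisi formula for bounded spins [9]. Our variational setup follows Auffinger and Chen [10] and Mourrat [11], and the stationarity conditions parallel those of [12]. The divergence of the order parameter is a soft-spin counterpart of [13]. The idea of excluding outlying eigenvalues by adding a second vector to the Hamiltonian comes from [5], which also notes that near-ground states have small covering numbers.

## II. THE MODEL AND THE MAIN RESULTS

The energy of $N$ soft spins and its Hessian are

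$$E(x)=\sum_{i=1}^N V_a(x_i)+\tfrac12x^TJx,\qquad V_a(x)=\tfrac14x^4-\tfrac a2x^2,$$

$$H(x)=\operatorname{diag}(3x_i^2-a)+J .$$

Here $J$ is symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$ for $i\le j$. For $a<-2$ the energy is convex with high probability, so we fix $a>-2$. Let $x^*$ be any global minimizer, and define the near-ground states

$$S_\delta=\{x:E(x)\le E(x^*)+\delta N\}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. Distances between measures are Lévy distances, and $b_+=\max(b,0)$.

**Theorem 1 (amplitudes and bulk spectrum).** For $a>-2$ there are a probability law $\mu_a$ and a number $t=t(a)\in(0,1)$, both continuous in $a$, with the following properties. Put $b=a+t$, let $M\sim\mu_a$, and let $\chi=1/(3M^2-b)$.

(i) The support of $\mu_a$ is $\{x:x^2\ge b\}$, and $\mathbb E\chi=t$, $\mathbb E\chi^2\le1$.

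(ii) Let $\rho_a$ be the free convolution of the law of $3M^2-a$ with the standard semicircle law. For each $\eta>0$ there is $\delta>0$ such that, w.o.p., every $x\in S_\delta$ has empirical amplitude distribution within $\eta$ of $\mu_a$ and empirical Hessian spectrum within $\eta$ of $\rho_a$.

(iii) The lower edge of $\rho_a$ is

$$\lambda(a)=\sup_{\omega<3b_+-a}\ell(\omega),\qquad \ell(\omega)=\omega-\mathbb E\frac1{3M^2-a-\omega}. \tag{1}$$

It is nonnegative, and it is positive exactly when $b\ne0$ and $\mathbb E\chi^2<1$.

Section III constructs $\mu_a$ and $t$ from a Parisi order parameter $\gamma$ on $[0,q)$, where $q=\mathbb EM^2$. Each spin feels the effective potential $V_b$, which is a double well exactly when $b>0$.

**Theorem 2 (a double well implies rigidity).** Suppose $b=a+t(a)>0$.

(i) The order parameter satisfies $\gamma(s)\to\infty$ as $s\uparrow q$. In particular, its points of increase accumulate at $q$.

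(ii) We have $\mathbb E\chi^2<1$ and $0<\lambda(a)<2b$.

(iii) In probability as $N\to\infty$,

$$\lambda_{\min}(H(x^*))\to\lambda(a),\qquad \min_i(x_i^*)^2\to b,\qquad \tfrac1N\operatorname{Tr}H(x^*)^{-1}\to t .$$

**Theorem 3 (the transition).** The equation $a+t(a)=0$ has a largest root $a_g$, and $a_g\in(-1,0)$. Theorem 2 applies to every $a>a_g$, and $\lambda(a)\to0$ as $a\downarrow a_g$. At $a=a_g$, and on some nonempty interval $(-2,a_0)$, we have $\lambda(a)=0$ and $\lambda_{\min}(H(x^*))\to0$ in probability.

Throughout, constants $C,c$ may depend on $a$. We have $\|J\|\le3$ w.o.p. On that event every $x\in S_1$ satisfies $\sum x_i^4\le CN$ and lies in a fixed ball $\mathcal B=\{|x|^2\le C_0N\}$.

The process $W(x)=-\frac12x^TJx$ has covariance $(x\cdot x')^2/2N$. By Gaussian concentration, a maximum over a subset of $\mathcal B$ of $W$ plus a deterministic function is w.o.p. within $\eta N$ of its mean. The same holds for averages of such maxima over independent randomness.

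## III. THE PARISI DESCRIPTION OF GLOBAL MINIMA

### A. A single-site variational problem

Let $B$ be a Brownian motion with filtration $(\mathcal F_s)$. For an integrable random variable $Y$, write $Y_s=\mathbb E[Y\mid\mathcal F_s]$.

An *order parameter* on $[0,q]$ is a pair $(t,\gamma)$, where $t\in\mathbb R$ and $\gamma\ge0$ is nondecreasing, right-continuous and integrable on $[0,q)$. The measure $d\gamma$ includes an atom $\gamma(0)$ at zero. Set

$$b=a+t,\qquad \Delta(s)=\int_s^q\gamma,\qquad L(s)=t+\Delta(s).$$

Thus an order parameter is the same thing as a continuous, concave, nonincreasing function $L$. The Parisi functional is

$$\mathcal P(q,L)=\sup_{Y\in L^4(\mathcal F_q)}\Big\{\mathbb E[YB_q-V_a(Y)]+\frac t2(\mathbb EY^2-q)+\frac12\int_0^q\gamma(s)(\mathbb EY_s^2-s)\,ds\Big\}. \tag{2}$$

For Lipschitz $f$, let $\mathcal P^f$ be the same functional with $V_a-f$ in place of $V_a$.

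We have $\mathcal P=\Phi(0,0)-\frac12\int_0^qL$, where

$$\Phi(s,h)=\sup_Y\mathbb E\Big[Y(h+B_q-B_s)-V_b(Y)+\frac12\int_s^q\gamma(r)Y_r^2\,dr\Big] \tag{3}$$

and $Y$ depends only on the increments of $B$ on $[s,q]$. The terminal value is $\psi_b(h)=\max_x(hx-V_b(x))$. For $h\ne0$, the derivative $\psi_b'(h)$ is the root of $x^3-bx=h$ with the sign of $h$.

The next two statements are proved in the appendices.

**Lemma 4.** For any order parameter the following hold.

(a) $\Phi$ is continuous, and is even and convex in $h$. For $s<q$ it has jointly continuous $h$-derivatives of all orders and solves
$$\partial_s\Phi+\tfrac12(\Phi_{hh}+\gamma\Phi_h^2)=0$$
for almost every $s$. Moreover $|\Phi_h|\le C(1+|h|^{1/3})$, and $\Phi_h(s,\cdot)$ is concave on $(0,\infty)$.

(b) Let $dX_s=\gamma(s)\Phi_h(s,X_s)ds+dB_s$ with $X_0=0$. Then $X_q$ has no atoms and has full support. Put

$$M=\psi_b'(X_q),\qquad \chi=\frac1{3M^2-b},\qquad \sigma_s=\Phi_{hh}(s,X_s).$$

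Then $M_s=\Phi_h(s,X_s)$ and $dM_s=\sigma_sdB_s$. The process $\sigma_s+\int_0^s\gamma\sigma_r^2\,dr$ is a martingale on $[0,q)$, and $\sigma_s\to\chi$ almost surely as $s\uparrow q$.

(c) The variable $M$ maximizes (2), and every maximizing sequence converges to $M$ in $L^2$.

Part (c) gives an *envelope rule*. Suppose $\mathcal K$ is continuous on $L^2$ and $|\mathcal K(Y)|\le C(1+\mathbb EY^2)$. Then adding $\epsilon\mathcal K(Y)$ inside (2) changes the supremum by $\epsilon\mathcal K(M)+o(\epsilon)$.

**Proposition 5.** Let $G_N(q)=N^{-1}\mathbb E\max_{|x|^2=Nq}(-E(x))$. For every $q>0$,

$$G(q):=\lim_{N}G_N(q)=\min_L\mathcal P(q,L).$$

Moreover, for every order parameter and all deterministic Lipschitz functions $f_i$,

$$\mathbb E\max_{|x|^2=Nq}\Big[-E(x)+\sum_if_i(x_i)\Big]\le\sum_i\mathcal P^{f_i}(q,L). \tag{4}$$

We also need some elementary facts about the dependence on $q$. Writing $x=\sqrt q\,y$ gives

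$$G_N(q)=\frac1N\mathbb E\max_{|y|^2=N}\Big[q\big(W(y)+\tfrac a2N\big)-\frac{q^2}4\sum_i y_i^4\Big].$$

Comparison with $y=(1,\dots,1)$ shows that a maximizer obeys $q\sum y_i^4\le N(q+4\|J\|)$. Hence $G_N$ is Lipschitz on bounded intervals, uniformly in $N$. So is the normalized random maximum when $\|J\|\le3$. Using the same $y$ at $q\pm\eta$ gives

$$G(q+\eta)+G(q-\eta)\ge2G(q)-C(q)\eta^2. \tag{5}$$

Finally, the bottom eigenvector of $J$ is uniform on the sphere, and $\sum y_i^4\ge N$ always. Therefore

$$\tfrac12(a+2)q-\tfrac34q^2\le G(q)\le\tfrac12(a+2)q-\tfrac14q^2 .$$

So $G$ attains its maximum, and every maximizer lies in $(0,2(a+2)]$.

### B. Stationarity and the susceptibility sum rule

From now on $q$ is a maximizer of $G$, and $(t,\gamma)$ minimizes $\mathcal P(q,\cdot)$. Define

$$\Gamma(s)=\mathbb EM_s^2,\qquad I(s)=\int_s^q(\Gamma(r)-r)\,dr .$$

By Lemma 4, $\Gamma(0)=0$ and $\Gamma'(s)=\mathbb E\sigma_s^2$ for $s<q$.

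**Lemma 6.**

(a) We have $\Gamma(q)=q$ and $I\ge0$. On $\operatorname{supp}d\gamma$, both $I(s)=0$ and $\Gamma(s)=s$.

(b) For $s\ge q/2$, $\mathbb E(M-M_s)^2\le2(q-s)$. There is a sequence $s_n\uparrow q$ with $\Gamma'(s_n)\le1$.

(c) We have $\mathbb E\chi^2\le1$, and

$$\sigma_s=\mathbb E\Big[\chi+\int_s^q\gamma(r)\sigma_r^2\,dr\,\Big|\,\mathcal F_s\Big]. \tag{6}$$

For $s\in\operatorname{supp}d\gamma\cup\{0\}$ with $s<q$, $\mathbb E\sigma_s=\mathbb E\chi+\Delta(s)$.

(d) We have $t=\mathbb E\chi$, and $q$ is the only maximizer of $G$.

*Proof.* (a) Apply the envelope rule. Varying $t$ gives $\Gamma(q)=q$. The variation $\gamma+\epsilon1_{[s,q)}$ gives $I(s)\ge0$, and $(1-\epsilon)\gamma$ gives $\int I\,d\gamma\le0$. So $I$ vanishes on the support. At support points in $(0,q)$ it has a minimum, so $\Gamma(s)=s$ there.

(b) Let $\tau=q-s$. The inequality $I(q-2\tau)\ge0$ reads $\int_{q-2\tau}^q(q-\Gamma)\le2\tau^2$. Since $q-\Gamma$ is nonnegative and nonincreasing, $\mathbb E(M-M_s)^2=q-\Gamma(s)\le2\tau$. The sequence $s_n$ exists because

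$$0\le I(s)=\int_s^q(r-s)(1-\Gamma'(r))\,dr .$$

(c) The variables $\sigma_{s_n}$ have second moments at most one and converge almost surely to $\chi$. Hence $\mathbb E\chi^2\le1$ and the convergence holds in $L^1$. The martingale in Lemma 4(b) then gives (6). By (a), $\int_u^q\Gamma'=q-u$ for $u\in\operatorname{supp}d\gamma\cup\{0\}$. Fubini's theorem gives $\int_s^q\gamma\Gamma'=\Delta(s)$ for such $s$.

(d) By (5) and the maximality of $q$, we have $G(q\pm\eta)\ge G(q)-C\eta^2$. For upper bounds, use the shifted order parameters $L((s-\eta)_+)$ on $[0,q+\eta]$ and $L(s+\eta)$ on $[0,q-\eta]$. They give

$$G(q+\eta)-G(q)\le\mathbb E\Phi(0,B_\eta)-\Phi(0,0)-\tfrac\eta2L(0), \tag{7}$$

$$G(q-\eta)-G(q)\le\tfrac12\int_0^\eta\big(L(s)-\Phi_{hh}(s,0)\big)\,ds .$$

The right sides equal $\pm\frac\eta2(\sigma_0-L(0))+o(\eta)$, so $\sigma_0=L(0)=t+\Delta(0)$. Comparing with (c) at $s=0$ gives $t=\mathbb E\chi$.

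By concavity of $\Phi_h$, we have $\Phi_{hh}(0,h)\le\sigma_0$. Equality cannot hold for all $h$, since $\sigma_0>0$ and $\Phi_h$ grows sublinearly. So the right side of (7) is strictly negative for every $\eta>0$. This holds at each maximizer, so there cannot be two. ∎

## IV. A DOUBLE WELL MAKES THE STABILITY INEQUALITY STRICT

When $b>0$ the response $\psi_b'$ jumps at zero field. We first show that the jump forces $\gamma$ to diverge. We then show that a divergent $\gamma$ amplifies $\sigma_s$ in (6) by more than conditional averaging reduces it.

**Proposition 7.** If $b>0$, then $\gamma(s)\to\infty$ as $s\uparrow q$, and $\mathbb E\chi^2<1$.

*Proof.* Write $\tau=q-s$. Suppose that $\gamma$ is bounded. The drift of $X$ is then at most $C(1+|X_s|^{1/3})$ in absolute value, so the Girsanov density between the laws of $B$ and $X$ has all moments. By Hölder's inequality, $\mathbb P(B\in A)\le C\,\mathbb P(X\in A)^{2/3}$ for every set $A$ of paths.

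Since $\mathbb P(B_sB_q<0)\ge c\sqrt\tau$, we get $\mathbb P(X_sX_q<0)\ge c\tau^{3/4}$. On this event $M_sM\le0$ and $M^2\ge b$. Thus $\mathbb E(M-M_s)^2\ge cb\,\tau^{3/4}$, which contradicts Lemma 6(b) for small $\tau$. So $\gamma$ diverges.

Because $M^2\ge b>0$, the variable $\chi$ is a bounded Lipschitz function of $M$. Lemma 6(b) therefore gives

$$\mathbb E\chi^2-\mathbb E\chi_s^2=\mathbb E(\chi-\chi_s)^2\le C\,\mathbb E(M-M_s)^2\le2C\tau .$$

Equation (6) gives $\sigma_r\ge\chi_r>0$. Inserting this back into (6) and using Jensen's inequality yields

$$\sigma_s\ge\chi_s+\Delta(s)\chi_s^2 .$$

Now $\mathbb E\chi_s^3\ge t^3>0$ and $\Delta(s)\ge\gamma(s)\tau$. Squaring and taking expectations, we obtain

$$\Gamma'(s)\ge\mathbb E\chi^2+2\tau\big(t^3\gamma(s)-C\big).$$

The last term is positive for all $s$ close to $q$. At $s=s_n$ with $n$ large, this gives $\mathbb E\chi^2<\Gamma'(s_n)\le1$. ∎

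## V. FROM THE ORDER PARAMETER TO THE HESSIAN SPECTRUM

Let $g$ be a standard Gaussian vector independent of $J$ and $M$.

**Lemma 8.** Let $F:\mathbb R^2\to\mathbb R$ be continuous, with $|F(0,z)|+\operatorname{Lip}F(\cdot,z)\le C(1+z^2)$. For each $\eta>0$ there is $\delta>0$ such that, w.o.p. over $J$,

$$\mathbb E_g\sup_{x\in S_\delta}\frac1N\sum_iF(x_i,g_i)\le\mathbb EF(M,g_1)+\eta .$$

*Proof.* Apply (4) with $f_i=\epsilon F(\cdot,g_i)$ and average over $g$. The envelope rule gives, uniformly in $N$,

$$\frac1N\mathbb E\max_{|x|^2=Nq}\Big[-E(x)+\epsilon\sum_iF(x_i,g_i)\Big]\le G(q)+\epsilon\,\mathbb EF(M,g_1)+o(\epsilon).$$

Dominated convergence applies here because $|\mathcal P^{f_i}-\mathcal P|\le C\epsilon(1+g_i^2)^2$. By concentration, the same bound holds w.o.p. for the average over $g$ alone, up to an arbitrarily small error.

Next apply concentration on a fine grid of radii. Since $q$ is the unique maximizer of $G$, w.o.p. every $x\in S_\delta$ satisfies

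$$-E(x)/N=G(q)+o_\delta(1),\qquad |x|^2/N=q+o_\delta(1).$$

Rescaling $x$ to the sphere $|x|^2=Nq$ changes $E/N$ by $o_\delta(1)$. It changes $N^{-1}\sum F$ by at most $o_\delta(1)(1+N^{-1}\sum g_i^4)^{1/2}$. The left side in the lemma is thus at most $\mathbb EF(M,g_1)+o_\epsilon(1)+o_\delta(1)/\epsilon$. Choose $\epsilon$ first and then $\delta$. ∎

Taking $F(x,z)=xz$ bounds the Gaussian width of $S_\delta$ by $\eta N$. Sudakov's inequality then gives the following.

**Corollary 9.** For any $r,c>0$ there is $\delta>0$ such that, w.o.p., $S_\delta$ contains an $r\sqrt N$-net with at most $e^{cN}$ points.

*Proof of Theorem 1.* Let $\mu_a$ be the law of $M$. Part (i) follows from Lemmas 4(b) and 6. Since $\chi$ is positive and nonconstant, $0<t<1$. Applying Lemma 8 to finitely many bounded Lipschitz functions and their negatives proves the claim about amplitudes in (ii).

For the spectrum, first consider diagonal matrices $D$ with entries in a fixed finite set. For each such $D$, the spectrum of $D+J$ is within $\eta$ of the free convolution of the spectrum of $D$ with the semicircle, except with probability $e^{-cN^2}$ [14,15]. There are only $e^{O(N)}$ such matrices, so w.o.p. this holds for all of them.

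For $x\in\mathcal B$, truncating $3x_i^2$ at $K$ is a perturbation of rank at most $CN/K$. Rounding the result to a fine grid is a perturbation of small norm. Free convolution is weakly continuous, so (ii) follows.

For (iii) we use the following consequence of Biane's description of free convolution with a semicircle [16]. Suppose a random variable $D$ has lower support edge $D_->-\infty$, and put $\ell(\omega)=\omega-\mathbb E(D-\omega)^{-1}$. Then the convolution $\rho$ has lower edge $\sup_{\omega<D_-}\ell(\omega)$. Moreover,

$$\int\frac{\rho(dz)}{z-\ell(\omega)}=\mathbb E\frac1{D-\omega}\qquad\text{if }\omega<D_-\text{ and }\ell'(\omega)>0. \tag{8}$$

In our case $D=3M^2-a$ and $D_-=3b_+-a$. The function $\ell$ is strictly concave, and

$$\ell(t)=0,\qquad \ell'(t)=1-\mathbb E\chi^2\ge0,\qquad D_--t=3b_+-b .$$

When $b=0$, the first two values are left limits. Part (iii) follows, along with the bound

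$$\lambda(a)\le(1-\mathbb E\chi^2)(3b_+-b). \tag{9}$$

It remains to check that $\mu_a$ and $t$ are well defined and continuous. By (ii), $\mu_a$ does not depend on the choice of minimizer. The number $t$ is the only $\omega\le D_-$ with $\ell(\omega)=0$ and $\mathbb E(D-\omega)^{-2}\le1$, so it is determined by $a$ and $\mu_a$.

Let $a_n\to a$. Global minimizers at gain $a_n$ lie w.o.p. in $S_{C|a_n-a|}$ at gain $a$, so $\mu_{a_n}\to\mu_a$. Couple the corresponding variables $M$ to converge almost surely. The corresponding variables $\chi$ have second moments at most one. By Fatou's lemma and uniform integrability, every limit point of $t(a_n)$ satisfies the characterization of $t(a)$. ∎

Proposition 7, Theorem 1(iii) and (9) prove parts (i) and (ii) of Theorem 2.

## VI. THE SMALLEST EIGENVALUE AT THE GLOBAL MINIMUM

Assume $b>0$ throughout this section. A bulk gap does not yet imply rigidity. A single spin of small amplitude could create a localized soft mode, and the dependence of $x^*$ on $J$ could create a delocalized one. We exclude these in turn.

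By (8) at $\omega=t$,

$$\int z^{-1}\rho_a(dz)=t. \tag{10}$$

### A. No spin lies between the two effective wells

**Lemma 10.** For each $\eta>0$ there are $K,\delta>0$ with the following property, w.o.p. over $(J,g)$. For every $y\in S_\delta$ there is a vector $u$ with $\|u\|_\infty\le K$ and

$$2g\cdot u-u^TH(y)u\ge(t-\eta)N .$$

*Proof.* Choose a bounded continuous $f$ with $f(z)=0$ for $z\le\lambda(a)/2$ and $f(z)=1/z$ for $z\ge\lambda(a)$. Then $\tilde f(z)=2f(z)-zf(z)^2$ is bounded and continuous, and $\int\tilde f\,d\rho_a=t$ by (10).

Condition on $J$, fix $\hat y\in S_\delta$, and put $u^0=f(H(\hat y))g$. Then

$$2g\cdot u^0-(u^0)^TH(\hat y)u^0=g^T\tilde f(H(\hat y))g .$$

For small $\delta$, Theorem 1(ii) shows that this has mean at least $(t-\eta/4)N$. It concentrates exponentially, because the matrix has bounded norm.

Let $u$ be $u^0$ with its entries clipped to $[-K,K]$. The entries of $u^0$ are centered Gaussians of bounded variance. Hence $|u-u^0|$ is a Lipschitz function of $g$ with mean $o_K(1)\sqrt N$. Clipping decreases the quadratic form of $\operatorname{diag}(3\hat y_j^2)$, and it changes all other terms by at most $C|g|\,|u-u^0|$. So for large $K$,

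$$2g\cdot u-u^TH(\hat y)u\ge(t-\eta/2)N$$

except with $g$-probability $e^{-cN}$. Here $K$ and $c$ do not depend on $\hat y$ or on small $\delta$.

If $y\in S_\delta$ and $|y-\hat y|\le r\sqrt N$, then

$$|u^T(H(y)-H(\hat y))u|\le3K^2|y-\hat y|\,|y+\hat y|\le CK^2rN .$$

Choose $r$ to make this at most $\eta N/2$. By Corollary 9, choose $\delta$ so that $S_\delta$ has an $r\sqrt N$-net of size at most $e^{cN/2}$. The net depends only on $J$, so a union bound finishes the proof. ∎

**Proposition 11.** For each $\eta>0$, w.o.p. $\min_i(x_i^*)^2\ge b-3\eta$.

*Proof.* Write $x=x^*$. For each $i$, apply Lemma 10 to the system with spin $i$ removed, taking $g=(\sqrt NJ_{ij})_{j\ne i}$. The difference between variances $1/N$ and $1/(N-1)$ changes the relevant energies and quadratic forms by $O(1)$. W.o.p. the conclusion holds for all $i$ at once, and $\max_i|J_{ii}|\le\eta$.

Suppose $x_i^2\le b$, and let $y$ be $x$ with entry $i$ removed. Removing this spin changes the energy by $O(\sqrt N)$. Also, the minimum of the full system is at most that of the reduced system. So $y$ belongs to the set $S_\delta$ of the reduced system. Let $u$ be the corresponding vector.

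Perturb $x$ by $v=\zeta(e_i-u/\sqrt N)$. The gradient vanishes at $x$, so

$$0\le E(x+v)-E(x)=\tfrac12v^TH(x)v+\sum_j\big(x_jv_j^3+\tfrac14v_j^4\big).$$

Dividing by $\zeta^2$ and using Lemma 10 gives, for bounded $\zeta$,

$$0\le\tfrac12(3x_i^2-b+2\eta)+x_i\zeta+\tfrac14\zeta^2+O(N^{-1/2}).$$

By continuity this also holds at $\zeta=0$. Taking $\zeta=-2x_i$ gives $x_i^2\ge b-2\eta-O(N^{-1/2})$. ∎

### B. No eigenvalue lies below the bulk

Fix $\omega\in(t,3b-a)$ and put $b'=a+\omega\in(b,3b)$. Define

$$\theta(x)=\max(3x^2-b',\theta_0),\qquad \theta_0=\tfrac12(3b-b'),\qquad \bar t=\mathbb E\frac1{\theta(M)}=\omega-\ell(\omega).$$

**Lemma 12.** For each $\eta>0$, with probability tending to one, all $w\perp x^*$ and all $\kappa\in\mathbb R$ satisfy

$$w^TJw+\sum_i\theta(x_i^*)(w_i+\kappa x_i^*)^2\ge-(\bar t+4\eta)|w|^2 .$$

*Proof.* By homogeneity take $|w|^2=N$. The sum is at least $\theta_0\kappa^2|x^*|^2$, and $|x^*|^2/N\to q>0$. So it suffices to treat $|\kappa|\le K$ for a large constant $K$.

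Let $Q=\frac12\sum_i\theta(x_i)(w_i+\kappa x_i)^2$ and, for $\epsilon>0$,

$$Z=\max\big[-E(x)+\epsilon W(w)-\epsilon Q\big].$$

The maximum is over $x\in\mathcal B$, $|w|^2=N$, $w\perp x$ and $|\kappa|\le K$. With an independent standard Gaussian $g_0$, compare the processes

$$W(x)+\epsilon W(w)+\epsilon\sqrt{N/2}\,g_0\qquad\text{and}\qquad W(x)+\epsilon\,g\cdot w .$$

The covariance of the first minus that of the second is

$$\frac\epsilon{2N}\big[(x\cdot w')^2+(w\cdot x')^2\big]+\frac{\epsilon^2}{2N}(w\cdot w'-N)^2 .$$

This is nonnegative, and it vanishes on the diagonal. Slepian's inequality, which permits a common deterministic shift, gives

$$\mathbb EZ\le\mathbb E\max\big[-E(x)+\epsilon(g\cdot w-Q)\big].$$

Completing the square in $w$ gives $g\cdot w-Q\le K|g\cdot x|+\sum_ig_i^2/(2\theta(x_i))$. Both $E$ and $\theta$ are even, so

$$\mathbb EZ\le\mathbb E\max_{x\in\mathcal B}\Big[-E(x)+\epsilon\sum_iF(x_i,g_i)\Big],\qquad F(x,z)=Kxz+\frac{z^2}{2\theta(x)} .$$

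Here $\mathbb EF(M,g_1)=\bar t/2$. Take $\delta$ from Lemma 8. On $\mathcal B$ we have $|\sum F|\le C(N+|g|^2)$. So for small $\epsilon$, the last maximum is attained in $S_\delta$ whenever $|g|^2\le2N$ and $\|J\|\le3$. The exceptional events contribute $o(N)$, and hence

$$\mathbb EZ/N\le G(q)+\epsilon(\bar t/2+\eta)+o(1).$$

The variable $Z/N$ concentrates, and $-E(x^*)/N\to G(q)$. Evaluating the maximum at $x=x^*$ gives $W(w)-Q\le(\bar t/2+2\eta)N$ for all admissible $w$ and $\kappa$, which is the claim. ∎

*Proof of Theorem 2(iii).* Write $x=x^*$ and $\Theta=\operatorname{diag}(\theta(x_i))$. By Proposition 11, w.o.p. $\Theta=\operatorname{diag}(3x_i^2-b')$. The Hessian and the critical point equation then read

$$H=J+\Theta+\omega,\qquad Jx=(a-\tfrac13b')x-\tfrac13\Theta x .$$

Decompose any vector as $v=w+\kappa x$ with $w\perp x$. Substitution gives the identity

$$v^THv=w^TJw+(w+\tfrac23\kappa x)^T\Theta(w+\tfrac23\kappa x)+\omega|w|^2+\kappa^2\big(\tfrac29x^T\Theta x+\tfrac23b'|x|^2\big).$$

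By Lemma 12, the first three terms sum to at least $(\ell(\omega)-4\eta)|w|^2$. For the last term, $\ell(t)=0$, $\ell'<1$ and $b'<3b$ give

$$\ell(\omega)<\omega-t=b'-b<\tfrac23b'.$$

Therefore $v^THv\ge(\ell(\omega)-4\eta)|v|^2$. Choosing $\omega$ nearly optimal in (1) shows that $\lambda_{\min}(H)\ge\lambda(a)-o(1)$ in probability.

Theorem 1(ii) gives the matching upper bound. It also gives $\min_ix_i^2\le b+o(1)$, which complements Proposition 11. The limit of $N^{-1}\operatorname{Tr}H^{-1}$ follows from the gap, Theorem 1(ii) and (10). ∎

## VII. THE PHASE DIAGRAM OF GLOBAL MINIMA

We now prove Theorem 3. Since $H(x^*)\ge0$, Theorem 1(ii) shows that $\lambda_{\min}(H(x^*))\to0$ whenever $\lambda(a)=0$.

### A. The gap closes at $a_g$

The function $b(a)=a+t(a)$ is continuous, and $0<t<1$. So $b<0$ for $a\le-1$ and $b>0$ for $a\ge0$. It has a largest zero $a_g\in(-1,0)$ and is positive beyond it. By (9), $\lambda(a_g)=0$ and $\lambda(a)\to0$ as $a\downarrow a_g$.

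### B. Gapless minima near the loss of convexity

Suppose $b<0$. If $\Delta(s)<|b|$, the functional in (3) is $(|b|-\Delta(s))$-strongly concave in $L^2$. Therefore

$$\Phi_{hh}(s,\cdot)\le\frac1{|b|-\Delta(s)} . \tag{11}$$

By bounded convergence, $\Gamma'$ extends continuously to $q$, with $\Gamma'(q)=\mathbb E\chi^2$. If $\operatorname{supp}d\gamma$ accumulates at $q$, Lemma 6(a) forces $\Gamma'(q)=1$, and so $\lambda(a)=0$.

We show that this accumulation must occur for $a$ close to $-2$. The argument uses convexity of $\Gamma'$ on a gap in the support, a strategy also used for Ising spins [17,18].

Suppose instead that, along a sequence $a\downarrow-2$, the set $\operatorname{supp}d\gamma\cup\{0\}$ has a largest point $s_0<q$. Then $\gamma$ equals a constant $m$ on $[s_0,q)$. Along the sequence $q\to0$. Jensen's inequality applied to $t=\mathbb E\chi$ gives $t(3q-a-t)\ge1$, so $t\to1$ and $b\to-1$.

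We claim that $\Gamma'(s_0)\le1$. If $m>0$, this follows from $I(s_0)=I'(s_0)=0$ and $I\ge0$. If $m=0$, it follows from (6) and $\mathbb E\chi^2\le1$. Lemma 6(c) now gives

$$m(q-s_0)=\mathbb E\sigma_{s_0}-t\le1-t\to0 .$$

Let $U_j=\partial_h^j\Phi(s,X_s)$ on $[s_0,q]$. These derivatives have polynomial growth by the Cole–Hopf formula. Itô's formula gives

$$dU_2=-mU_2^2\,ds+U_3\,dB,\qquad dU_3=-3mU_2U_3\,ds+U_4\,dB,$$

$$dU_4=-m(4U_2U_4+3U_3^2)\,ds+U_5\,dB .$$

By (11), eventually $0\le U_2\le2$. The terminal derivatives $\psi_b^{(j)}$ for $j=2,3,4$ are uniformly bounded for $b$ near $-1$. Solving the equations for $U_3$ and $U_4$ in turn by Feynman–Kac shows that both are uniformly bounded. It follows that

$$U_j(s)=\mathbb E[\psi_b^{(j)}(X_q)\mid\mathcal F_s]+O(m(q-s_0)),\qquad j=2,3,4 .$$

Since $\mathbb EM^2=q\to0$, we have $X_q=M^3-bM\to0$ in probability. Also $\psi_{-1}'(h)=h-h^3+O(h^5)$. Hence $(U_2,U_3,U_4)\to(1,0,-6)$ in $L^4$, uniformly in $s$.

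Differentiating $\Gamma'=\mathbb EU_2^2$ twice, and minimizing the resulting quadratic in $m$, gives

$$\Gamma'''=\mathbb E\big[U_4^2-12mU_2U_3^2+6m^2U_2^4\big]\ge\mathbb EU_4^2-\frac{6(\mathbb EU_2U_3^2)^2}{\mathbb EU_2^4}\longrightarrow36 .$$

So $\Gamma'$ is eventually strictly convex on $[s_0,q]$. It is at most one at both endpoints, and hence less than one inside. This contradicts $\Gamma(q)-\Gamma(s_0)=q-s_0$, and completes the proof of Theorem 3. ∎

## VIII. DISCUSSION

We have shown that the global minimum of the CIM landscape is rigid whenever the effective potential is a double well. Infinite replica symmetry breaking is compatible with this rigidity, and in the proof it is what produces it. The jump in the single-site response makes $\gamma$ diverge, and the divergence keeps the harmonic modes strictly away from instability.

Two parts of the picture in [1] remain unproved.

First, we have not shown that the spectrum is gapless on all of $(-2,a_g)$. By Section VII B, it would suffice to show on that interval that $b<0$ and that $\operatorname{supp}d\gamma$ accumulates at $q$. Lopatto [17] proved that the Parisi measure has interval support for Ising spins, but his shape inequalities do not all hold for the quartic potential. We have also not verified the numerical value $a_g\approx-0.45$.

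Second, our results describe the landscape and not the annealing trajectory. Whether slow annealing follows the ground-state energy up to $a_g$ is a separate question.

## APPENDIX A: PROOF OF LEMMA 4

*Verification.* Suppose $\tilde\Phi$ solves the Parisi equation with terminal value $\psi_b$ and has the continuity, smoothness, convexity and growth listed in (a). For $Y\in L^4$, let $\mathcal J(Y)$ be the expectation in (3) at $(0,0)$, and put $Z_s=B_s+\int_0^s\gamma Y_r\,dr$. Itô's formula on $[0,s']$, followed by $s'\uparrow q$, gives

$$\tilde\Phi(0,0)-\mathcal J(Y)=\mathbb E\big[\psi_b(Z_q)-YZ_q+V_b(Y)\big]+\frac12\int_0^q\gamma\,\mathbb E\big(Y_s-\tilde\Phi_h(s,Z_s)\big)^2ds. \tag{A1}$$

Both terms on the right are nonnegative.

The diffusion $X$ with drift $\gamma\tilde\Phi_h$ exists up to time $q$, and Grönwall's inequality gives $\sup|X|\le C(1+\sup|B|)$. Its drift is nondecreasing in $h$. Given the bridge $B_s-sB_q/q$, the endpoint $X_q$ is therefore strictly increasing in $B_q$, so it has no atoms.

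By Itô's formula, $\tilde\Phi_h(s,X_s)$ is a martingale with integrand $\tilde\Phi_{hh}(s,X_s)$. By convexity it converges to $M=\psi_b'(X_q)$. For $Y=M$ we have $Z=X$, and (A1) vanishes. The same argument applies from any starting point, so $\tilde\Phi=\Phi$.

For step functions $\gamma$, the Cole–Hopf formula supplies such a solution. This identification remains valid with $V_b-f$ in place of $V_b$, for any Lipschitz $f$.

*Part (a).* Evenness and convexity follow from (3), which also gives

$$\psi_b(h)\le\Phi(s,h)\le\mathbb E\,\psi_{b+\Delta(s)}(h+B_q-B_s).$$

This proves continuity at $s=q$. Together with convexity, it gives the growth bound on $\Phi_h$.

Near-maximizers in (3) satisfy $\mathbb EY^4\le C(1+|h|^{4/3})$. So $\Phi$ depends continuously on $\gamma\in L^1$, locally uniformly in $h$. Approximate $\gamma$ from below by step functions. These are uniformly bounded on $[0,s']$ for each $s'<q$. Interior estimates for the heat equation, applied to $\partial_s\Phi_h+\frac12\Phi_{hhh}=-\frac12\gamma(\Phi_h^2)_h$, then bound all $h$-derivatives locally and uniformly. The smoothness and the equation pass to the limit.

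For concavity we use the inequality of Ellis, Monroe and Newman [19]. It states that if $U$ is even, $C^1$ and confining, with $U'$ convex on $[0,\infty)$, then $\partial_h^3\log\int e^{hy-U(y)}dy\le0$ for $h\ge0$. A Cole–Hopf step of length $\tau$ and height $m>0$ sends a function $\varphi$ to

$$-\frac{h^2}{2m\tau}+\frac1m\log\int e^{hy/\tau-[y^2/2\tau-m\varphi(y)]}dy+\text{const}.$$

It therefore preserves concavity of the derivative on $(0,\infty)$, and $m=0$ follows as a limit. The terminal derivative $\psi_b'$ is concave there. If it jumps at zero, approximate it by $\min(\psi_b'(h),nh)$ for $h>0$. Concavity survives all these limits.

*Part (b).* By (a), $0\le\Phi_{hh}(s,h)\le\Phi_{hh}(s,0)$, which is bounded on $[0,s']$. Itô's formula shows that $\sigma_s+\int_0^s\gamma\sigma_r^2dr$ is a local martingale. It is bounded on $[0,s']$, so it is a martingale.

As $s\uparrow q$, the concave functions $\Phi_h(s,\cdot)$ converge to the smooth function $\psi_b'$ on $(0,\infty)$. Their derivatives thus converge locally uniformly, and $\sigma_s\to\psi_b''(X_q)=\chi$.

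For $s<q$, the variable $X_s$ has full support by Girsanov's theorem. Given $X_s=h$, we have $\mathbb E|X_q-h|\le\sqrt{q-s}+C\Delta(s)(1+|h|)$. Hence $X_q$ has full support.

*Part (c).* A maximizing sequence $Y^n$ is bounded in $L^4$, and both terms in (A1) tend to zero along it. The second term and Grönwall's inequality give $Z^n_{s'}\to X_{s'}$ in $L^1$. The drifts after time $s'$ are $O(\Delta(s'))$ in $L^2$, so $Z_q^n\to X_q$ in probability.

The function $x\mapsto xX_q-V_b(x)$ almost surely has the unique maximizer $M$. So the first term forces $Y^n\to M$ in probability, and hence in $L^2$. ∎

## APPENDIX B: PROOF OF PROPOSITION 5

*Upper bound.* Guerra's interpolation ([8]; see [9, Theorem 4]) uses only the covariance of $W$ and the constancy of the self-overlap. It therefore applies to any finite subset of the sphere $|x|^2=Nq$, with arbitrary deterministic weights. Apply it with a step function $\gamma$ and send the inverse temperature to infinity.

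At the decoupled endpoint, add $\frac t2(|x|^2-Nq)=0$ and maximize over each coordinate separately. The Cole–Hopf recursion factorizes over sites, and Appendix A identifies the result with $\sum_i\mathcal P^{f_i}$. Exhausting the sphere and using continuity in $\gamma\in L^1$ proves (4).

*Lower bound.* We use Panchenko's theorem [9, Theorem 1] in the following form. Let $\Sigma\ni0$ be finite, with $q<\max_{x\in\Sigma}x^2$. For $\beta>0$ and $\epsilon_N\to0$ slowly enough,

$$\lim_N\frac1{\beta N}\mathbb E\log\sum_{\substack{x\in\Sigma^N\\ ||x|^2/N-q|\le\epsilon_N}}e^{-\beta E(x)}=\inf\Big\{\tilde\Phi(0,0)-\frac12\int_0^qL\Big\}.$$

The infimum is over $t\in\mathbb R$ and step functions $\gamma\le\beta$. The function $\tilde\Phi$ solves the Parisi equation with terminal value $\beta^{-1}\log\sum_{x\in\Sigma}e^{\beta(hx-V_b(x))}$.

Let $G^-=\liminf G_N$. By rescaling configurations, the left side is at most $G^-(q)+\beta^{-1}\log|\Sigma|$. By (A1) with this terminal value, each term in the infimum dominates the supremum (2) restricted to $\Sigma$-valued $Y$.

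Take $\Sigma_n=2^{-n}\mathbb Z\cap[-n,n]$ and $\beta$ large, and integrate by parts in (2). We obtain order parameters $L_n$ such that every $\Sigma_n$-valued $Y$ satisfies

$$\mathbb E[YB_q-V_a(Y)]+\frac12\int_{[0,q]}L_n(s)\,d\,\mathbb EY_s^2-\frac12\int_0^qL_n\le G^-(q)+\frac1n. \tag{B1}$$

The measure $d\,\mathbb EY_s^2$ includes an atom $(\mathbb EY)^2$ at zero.

Taking $Y=0$ gives $\int L_n\ge-C$. Taking $Y$ to be a constant integer larger than $\sqrt q$ gives $L_n(0)\le C$. The functions $L_n$ are concave and nonincreasing. So a subsequence converges, uniformly on compact subsets of $[0,q)$, to a concave nonincreasing function $L$.

Fix $s<q$ and test (B1) on $\mathcal F_s$-measurable variables with values in some $\Sigma_k$. These are dense in $L^4(\mathcal F_s)$. Fatou's lemma gives

$$\mathcal P(s,L|_{[0,s]})-\frac12\int_s^qL\le G^-(q). \tag{B2}$$

By (4) and the Lipschitz bound on $G_N$, the first term is at least $G^-(s)\ge G^-(q)-C(q-s)$. Hence $\int_s^qL\ge-2C(q-s)$, and so $L(s)\ge-2C$.

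Thus $L$ extends continuously to $q$ and is an order parameter. For any $Y\in L^4(\mathcal F_q)$, test (B2) on $Y_s$ and let $s\uparrow q$. This gives $\mathcal P(q,L)\le G^-(q)$. Together with (4), it proves that $G_N(q)$ converges and that $L$ attains the minimum. ∎
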